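# Trimming the Counts: A Short Proof of the Regret Bound for Concurrent Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ agents that run Thompson sampling in copies of one episodic MDP and pool their data after every episode. With $S$ states, $A$ actions, horizon $H$ and $T$ steps per agent, we give a short proof that the per-agent Bayesian regret is $\tilde O(HS\sqrt{AT/n})+7H^2$, for every prior and every $n$. The proof deletes a fixed amount from each observed count and compares the resulting model with the true one, trajectory by trajectory. It uses one scalar tail inequality and needs no Bellman equation.

This gives the general-prior bound of Chen et al. (NeurIPS 2022) for $n\le S^2AT/H^2$. Their statement allows $n$ up to $S^2AT$. We show that it is false there, for every algorithm, and that our range is sharp up to logarithms.

## 1 Introduction

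In concurrent reinforcement learning, a team explores one environment in parallel and shares what it observes. Posterior sampling for reinforcement learning (PSRL) suits this setting, because independent draws from a common posterior send the agents in different directions [2]. The main theorem of Chen et al. [1, Theorem 3.1] quantifies the benefit. It states that, under any prior, the total Bayesian regret is $\tilde O(HS\sqrt{ATn})$ whenever $n\le O(S^2AT\log(SAnT))$.

Their proof adapts the single-agent analysis of Osband, Russo and Van Roy [3], which is the simplest earlier route we know. It builds confidence sets from an $\ell_1$ deviation inequality, a separate inequality for rewards, and a union bound over sample sizes. It then places the true and sampled MDPs in these sets, expands their value difference into Bellman errors, and sums the errors separately over small and large counts. Sharper single-agent rates need further tools: Gaussian–Dirichlet dominance for Dirichlet priors [4], or the variance analysis by which Goo and Hong [5] recently obtained the minimax rate for arbitrary priors.

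The concurrent argument also has a gap. It produces an additive term $2H^2nSA$, and the last display of [1, Appendix D.2] replaces $\min\{2H^2nSA,\,Tn\}$ by $\sqrt{2H^2SAnT}$. The geometric mean is larger than this by a factor $\sqrt n$. That argument therefore supports the stated rate only for $n=\tilde O(T/(H^2A))$.

### 1.1 Our Contributions

Our main contribution is a simpler proof, valid for all $n$ (Theorem 3.1). We trim the empirical model until each of its entries lies below the true one. Every trajectory is then at most as likely as in the true MDP, so the missing probability mass bounds the value error of every policy. This replaces the $\ell_1$ inequality, the separate treatment of rewards, the analysis of the sampled MDPs and the Bellman expansion. A telescoping sum replaces the case split on counts and reduces the additive term from $O(nH^2SA)$ to $O(nH^2)$. The price is a logarithm in place of its square root inside the $\tilde O$.

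The additive term cannot be dropped, so the range of $n$ printed in [1] must be corrected (Proposition 3.3). We also record two side results, which the main proof does not use. The same method improves the leading term (Theorem 3.2), and the general-prior infinite-horizon bound of [1] is false (Proposition 4.1).

Several ingredients are borrowed. Cancelling a history-measurable index between the optimal and the sampled policy is due to Russo and Van Roy [6]. Sending poorly known transitions to a terminal state goes back to Kearns and Singh [7], and Qiao et al. [8] combine it with multiplicative comparisons of models. The comparison of actual and expected counts follows Dann et al. [9]. Charging a burn-in cost to one dominating measure resembles the coverability argument of Xie et al. [10].

## 2 Problem Formulation

We use the finite-horizon setting of [1]. An MDP $M^*=(\mathcal S,\mathcal A,R^*,P^*,H,\rho)$ has rewards in $[0,1]$ and a fixed initial distribution $\rho$. The reward and transition laws $(R^*,P^*)$ are drawn from an arbitrary prior $\phi$. A policy $\pi$ maps a state and a period to an action, and $V(\pi)\in[0,H]$ is its expected return in $M^*$. A fixed measurable tie-breaking rule assigns to each MDP $M$ a policy $\pi^M$ that is optimal from every state and period. We put $\pi^*=\pi^{M^*}$.

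In episode $k=1,\dots,K$, agent $p=1,\dots,n$ runs a policy $\pi_{kp}$ in its own independent copy of $M^*$. As in [1, Sections 2–3], $T=KH$ counts time steps. The total Bayesian regret is
$$\mathrm{BayesRegret}=\mathbb E\sum_{k=1}^K\sum_{p=1}^n\big(V(\pi^*)-V(\pi_{kp})\big).$$

**Notations.** We write $x=(s,a)$ and $\langle f,g\rangle=\sum_x f(x)g(x)$. The history of all agents before episode $k$ is $\mathcal H_k$, and $N_k(x)$ is the number of visits to $x$ in it. The expected number of visits to $x$ in one episode of $\pi$ in $M^*$ is $\mu^\pi(x)$, so $\sum_x\mu^\pi(x)=H$. We read $\min\{1,c/0\}$ as $1$ and set
$$L=\log(3S^2AnT).$$

## 3 Finite-Horizon Episodic Case

**Algorithm.** In concurrent PSRL [1, Algorithm 1], each agent draws its own MDP from the posterior given $\mathcal H_k$ and follows that MDP's optimal policy for one episode. Let $\alpha_k(\pi)=\mathbb P(\pi^*=\pi\mid\mathcal H_k)$. We use only the following property:
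$$\text{given }(\mathcal H_k,M^*),\text{ the policies }\pi_{k1},\dots,\pi_{kn}\text{ are independent with law }\alpha_k. \tag{3.1}$$

**The Trimmed Model.** Call $y=(s',b)\in\mathcal S\times\{0,1\}$ an *outcome*. A step at $x$ with reward $r$ and next state $s'$ gives credit $r$ to $(x,(s',1))$ and credit $1-r$ to $(x,(s',0))$. Let $N_k(x,y)$ be the total credit before episode $k$, so that $\sum_yN_k(x,y)=N_k(x)$.

Let $P(y|x)$ be the expected credit to $(x,y)$ from one step at $x$ in $M^*$. The MDP that draws $(s',b)\sim P(\cdot|x)$ and pays $b$ has the transitions and mean rewards of $M^*$. It therefore has the same $V(\pi)$ and $\mu^\pi$.

For a parameter $\lambda>0$, define
$$Q_k(y|x)=e^{-\lambda}\,\frac{\big(N_k(x,y)-L/\lambda\big)_+}{N_k(x)},\qquad w_k(x)=1-\sum_yQ_k(y|x), \tag{3.2}$$
with $Q_k(\cdot|x)=0$ if $N_k(x)=0$. The *trimmed chain* starts from $\rho$ and follows $\pi$. At $x$ it draws outcome $y$ with probability $Q_k(y|x)$ and is killed with probability $w_k(x)$.

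Let $U_k(\pi)\in[0,H]$ be its expected return, where a killed run counts as zero. Let $\nu_k^\pi(x)$ be the expected number of periods that it begins alive at $x$. Both are determined by $\mathcal H_k$ and $\pi$. The chain is killed with probability $\langle\nu_k^\pi,w_k\rangle$.

**Decomposition of the Regret.** Suppose that $Q_k\le P$ entrywise. The probability of a path is its initial probability times a product of entries. Hence no path, complete or partial, is more likely under $Q_k$ than under $P$. The total deficit over complete paths is the killing probability, and each path returns between $0$ and $H$. So for every $\pi$,
$$\nu_k^\pi\le\mu^\pi,\qquad U_k(\pi)\le V(\pi)\le U_k(\pi)+H\langle\nu_k^\pi,w_k\rangle. \tag{3.3}$$
In particular,
$$V(\pi^*)-V(\pi_{kp})\le U_k(\pi^*)-U_k(\pi_{kp})+H\langle\nu_k^{\pi^*},w_k\rangle .$$
If $Q_k\le P$ fails, this still holds after adding $2H$ on the right. By (3.1), $U_k(\pi^*)-U_k(\pi_{kp})$ has mean zero. Therefore
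$$\mathrm{BayesRegret}\le nH\,\mathbb E\sum_{k=1}^K\langle\nu_k^{\pi^*},w_k\rangle+2nT\,\mathbb P(Q_k\not\le P\text{ for some }k). \tag{3.4}$$

### 3.1 Bayesian Regret Bound under an Arbitrary Prior

**Theorem 3.1. (Main Bound)** For every prior and every $n\ge1$, concurrent PSRL satisfies
$$\mathrm{BayesRegret}\le 6LHS\sqrt{ATn}+7nH^2 .$$
In particular, $\mathrm{BayesRegret}=\tilde O(HS\sqrt{ATn})$ whenever $n\le S^2ATL^2/H^2$.

**Proof Sketch:** A Chernoff bound gives $Q_k\le P$, and $w_k$ is at most $\lambda+2SL/(\lambda N_k)$ by definition. If each episode's visits were counted in advance, (3.4) would reduce to a harmonic sum. The cost of counting them one episode late telescopes, because every $\nu_k^{\pi^*}$ lies below the single measure $\mu^{\pi^*}$. Appendix A gives the full proof.

**Remark 3.1.** The additive term reflects a real gain from independent sampling. Take $S=H=1$ and $K=A$, and let one uniformly chosen action pay $1$ while the others pay $0$. Agents that all take the same action in each episode incur regret at least $n(A-1)/2$. Theorem 3.1 gives $\tilde O(A\sqrt n)+7n$.

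### 3.2 A Sharper Leading Term

**Theorem 3.2. (Refined Bound)** For every prior and every $n\ge1$, concurrent PSRL satisfies
$$\mathrm{BayesRegret}=O\big(L\sqrt{HSATn}+H^2S^2AL^2+nH^2\big).$$

When $nT\ge H^2S^3A$ and $n\le SAT/H^2$, this gives for every prior the rate $\tilde O(H\sqrt{SATn})$ that [1, Theorem 3.2] states for Dirichlet priors. We do not claim that rate outside this range. The theorem is a concurrent, time-homogeneous counterpart of the result of [5].

**Proof Sketch:** As in [5], we use an empirical model as a common reference. We bound the suboptimality gaps along the trimmed chain. The gaps are nonnegative, so a multiplicative comparison transfers this bound to the true MDP. See Appendix B.

### 3.3 The Admissible Number of Agents

**Proposition 3.3. (Necessity of the Additive Term)** Let $d\ge1$, $S=d+2$, $A=2$, $H=2d$ and $K=d$. There is a prior under which every algorithm that chooses the policies of episode $k$ from $\mathcal H_k$ and its own randomness has
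$$\mathrm{BayesRegret}\ge\frac{nd}{2}\left\lfloor\frac{d}{\lceil\log_2(2nd)\rceil}\right\rfloor .$$

Take $n=mS^2AT/H^2=mS^2$ with $1\le m\le H^2$, and let $d$ grow. The regret is $\Omega(nH^2/\log H)$, whereas $HS\sqrt{ATn}=nH^2/\sqrt m$. So the range in Theorem 3.1 cannot be enlarged uniformly by more than logarithmic factors. The choice $m=H^2$ gives $n=S^2AT$, where the printed statement of [1, Theorem 3.1] fails by a factor $H$, up to logarithms.

**Proof Sketch:** In the standard combination lock, $n$ agents discover only about $\log_2 n$ bits per episode. Barnea, Levy and Mansour [12] study a related trade-off between agents and rounds in reward-free exploration. See Appendix C.1.

## 4 Infinite-Horizon Case

For communicating MDPs of diameter $D$ with known rewards, [1, Theorem 4.1] asserts the bound $\tilde O(DS\sqrt{ATn})$ under any prior. Regret there is the shortfall of the total reward from $nT$ times the optimal gain. The algorithm [1, Algorithm 2] samples an MDP at the start of each epoch and follows its gain-optimal policy. An epoch ends once the count of a pair just visited is at least twice its count at the start of the epoch. This assertion fails even for one agent.

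**Proposition 4.1. (Failure of Doubling Epochs)** For $n=1$, there is a fixed prior on MDPs with $S=A=2$ and $D\le2$ under which this algorithm has Bayesian regret $\Omega(T^{2/3})$.

**Proof Sketch:** Only $O(\log T)$ samples are drawn, and all of them may miss an unlikely better action. Osband and Van Roy [13] identified the underlying obstacle: epoch lengths depend on the sample, so probability matching does not cancel the gains. See Appendix C.2.

## 5 Conclusion

The general-prior bound for concurrent PSRL follows from entrywise domination, probability matching and a telescoping sum. Each agent gets the $1/\sqrt n$ speed-up and pays at most $7H^2$ in addition, which is unavoidable in general up to a logarithm. It remains to find an epoch schedule that admits an equally short analysis for average reward.

# Supplementary Material

## A Proof of the Main Bound

### A.1 Useful Lemmas

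We use the martingale form of the Chernoff bound. Let $Z_i\in[0,1]$ be adapted, with conditional means $z_i$ given the past, and fix $\theta\in\mathbb R$. With probability at least $1-e^{-L}$,
$$\theta\sum_{i\le t}Z_i\le(e^\theta-1)\sum_{i\le t}z_i+L\qquad\text{for all }t. \tag{A.1}$$
Indeed, $e^{\theta Z}\le1+(e^\theta-1)Z$, so $\exp\big(\theta\sum Z_i-(e^\theta-1)\sum z_i\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, such a process ever reaches $e^L$ with probability at most $e^{-L}$.

Define the counts predicted by the trimmed chains:
$$C_1=0,\qquad C_{k+1}(x)=C_k(x)+n\sum_\pi\alpha_k(\pi)\,\nu_k^\pi(x). \tag{A.2}$$
Note that $C_{k+1}$ is already determined by $\mathcal H_k$, and that $C_{K+1}\le nT$.

**Lemma A.1. (Domination)** On an event $G$ of probability at least $1-1/(nT)$, we have $Q_k\le P$ and $N_k\ge C_k/2-HL$ for all $k$.

*Proof.* Condition on $M^*$, and reveal the data in order of episode, agent and period.

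For each $(x,y)$, apply (A.1) with $\theta=\lambda$ to the credits that successive steps give to $(x,y)$. This yields
$$\lambda N_k(x,y)\le(e^\lambda-1)N_k(x)P(y|x)+L .$$
Since $e^\lambda-1\le\lambda e^\lambda$, we get $Q_k\le P$.

For each $x$, apply (A.1) with $\theta=-1$ to the numbers of visits to $x$ in successive trajectories, divided by $H$. By (3.1), a trajectory of episode $j$ has conditional mean visit count $\sum_\pi\alpha_j(\pi)\mu^\pi(x)$. Using $\mu^\pi\ge\nu_j^\pi$ from (3.3),
$$N_k(x)\ge(1-e^{-1})\,n\sum_{j<k}\sum_\pi\alpha_j(\pi)\mu^\pi(x)-HL\ge C_k(x)/2-HL .$$
The total failure probability is at most $(2S^2A+SA)e^{-L}\le1/(nT)$. $\square$

**Lemma A.2. (Summation)** For every $c\ge2HL$,
$$n\,\mathbb E\sum_{k=1}^K\big\langle\nu_k^{\pi^*},\min\{1,c/N_k\}\big\rangle\le4cSAL+5nH .$$

*Proof.* Let $g(t)=4c/(t+c)$, a decreasing function. On $G$ we have $N_k+c\ge(C_k+c)/2$, so
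$$\min\{1,c/N_k\}\le\frac{2c}{N_k+c}\le g(C_k).$$
On $G$ we also have $\nu_k^{\pi^*}\le\mu^{\pi^*}$ for all $k$, so
$$\sum_k\big\langle\nu_k^{\pi^*},g(C_k)-g(C_{k+1})\big\rangle\le\Big\langle\mu^{\pi^*},\sum_k\big(g(C_k)-g(C_{k+1})\big)\Big\rangle\le4H .$$
Off $G$, the sum in the lemma is at most $T$. Hence the left side of the lemma is at most
$$n\,\mathbb E\sum_k\big\langle\nu_k^{\pi^*},g(C_{k+1})\big\rangle+4nH+1 .$$
Condition the $k$-th summand on $\mathcal H_k$ and use (A.2). The first term becomes
$$\mathbb E\sum_k\big\langle C_{k+1}-C_k,\,g(C_{k+1})\big\rangle\le SA\int_0^{nT}g(t)\,dt=4cSA\log\Big(1+\frac{nT}{c}\Big)\le4cSAL.\qquad\square$$

### A.2 Proof of Theorem 3.1

*Proof.* Take $\lambda=3SL\sqrt{A/(nT)}$. If $\lambda>1/H$, the regret is at most $nT<\lambda HnT=3LHS\sqrt{ATn}$.

Otherwise $c:=2SL/\lambda\ge2HL$. Trimming removes at most $c$ units of credit at each $x$, so $w_k\le\lambda+\min\{1,c/N_k\}$. Now (3.4) and the two lemmas give
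$$\mathrm{BayesRegret}\le\lambda HnT+\frac{8HS^2AL^2}{\lambda}+5nH^2+2\le6LHS\sqrt{ATn}+7nH^2.\qquad\square$$

## B Proof of Theorem 3.2

*Proof.* Take $\lambda=1/H$ and $\bar Q_k=e^\lambda Q_k$, which is still substochastic. Set
$$\eta=\min\Big\{\frac1H,\;L\sqrt{\frac{SA}{HnT}}\Big\},\qquad c=12SHL+\frac{L}{\eta H},\qquad u_k=\min\{1,c/N_k\}.$$
Let $V_h^*$ and $V_h^\pi$ be the optimal value and the value of $\pi$ in $M^*$ from period $h$, both zero for $h=H+1$. Put $f_h(s',b)=b+V_{h+1}^*(s')\in[0,H]$. Write $Pf_h(x)$ and $v_h(x)$ for its mean and variance under $P(\cdot|x)$. Define
$$\gamma_h(s,a)=V_h^*(s)-Pf_h(s,a)\ge0,\qquad\varepsilon_{kh}=(P-\bar Q_k)f_h .$$

**Concentration.** Apply (A.1) to the credits with $\theta=-\lambda$. Since $1-e^{-\lambda}\ge\lambda e^{-\lambda}$, we get $P\le e^\lambda(\bar Q_k+2HL/N_k)$ at visited pairs. So for every $f$ with values in $[0,H]$,
$$Pf\le e^\lambda\bar Q_kf+Hu_k. \tag{B.1}$$

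Next fix $x$ and $h$, and condition on $M^*$. At each visit to $x$, in any period, the variable $\xi=r+V_{h+1}^*(s')-Pf_h(x)$ has mean zero, absolute value at most $H$, and variance at most $v_h(x)$. As $e^z\le1+z+z^2$ for $|z|\le1$, the two processes $\exp\sum(\pm\eta\xi-\eta^2v_h(x))$ are supermartingales. By Ville's inequality, the average of $\xi$ over the $N_k(x)$ visits is at most $\eta v_h(x)+L/(\eta N_k(x))$ in absolute value. Trimming changes the empirical mean of $f_h$ by at most $2SH^2L/N_k(x)$. Thus
$$|\varepsilon_{kh}|\le\eta v_h+Hu_k. \tag{B.2}$$
Both (B.1) and (B.2) are trivial where $u_k=1$. They hold for all $k,h$, together with $G$, outside an event of probability at most $(5S^2A+2SAH)e^{-L}\le3H/(nT)$. We work outside that event until the last step.

**Variance.** We use the total-variance argument of [11], in the telescoped form of [5]. We have $f_h^2\le(V_{h+1}^*)^2+2Hb$ and $(Pf_h)^2\ge(V_h^*)^2-2H\gamma_h$. Along a trajectory of any $\pi$ under $P$, the squares telescope, giving
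$$\mathbb E^\pi\sum_hv_h(x_h)\le2H\,\mathbb E^\pi\sum_h\big(b_h+\gamma_h(x_h)\big)=2HV(\pi^*)\le2H^2. \tag{B.3}$$

**Comparison.** Fix $k$ and run $\pi$ in the killed chain with kernel $\bar Q_k$. Let $\bar\nu_h^\pi(x)$ be the probability that it begins period $h$ alive at $x$. Let $\bar U_k(\pi)$ be its expected total reward, now including rewards collected before killing. Path probabilities under $\bar Q_k$ are at most $e$ times those under $Q_k$, and $Q_k\le P$. With (B.3), this gives
$$\sum_h\bar\nu_h^\pi\le e\,\nu_k^\pi,\qquad\sum_h\langle\bar\nu_h^\pi,v_h\rangle\le2eH^2. \tag{B.4}$$

The function $W_h=V_h^*-V_h^\pi\in[0,H]$ satisfies $W_h=\gamma_h+PW_{h+1}$ along $\pi$. Unrolling this with (B.1) and $e^{\lambda H}=e$,
$$V(\pi^*)-V(\pi)\le e\sum_h\langle\bar\nu_h^\pi,\gamma_h+Hu_k\rangle. \tag{B.5}$$
Moreover $\gamma_h+\varepsilon_{kh}=V_h^*-\bar Q_kf_h$, which telescopes to
$$\sum_h\langle\bar\nu_h^\pi,\gamma_h+\varepsilon_{kh}\rangle=V(\pi^*)-\bar U_k(\pi).$$
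Subtracting the same identity for $\pi^*$, whose gaps vanish, we find
$$\sum_h\langle\bar\nu_h^\pi,\gamma_h\rangle=\bar U_k(\pi^*)-\bar U_k(\pi)+\sum_h\langle\bar\nu_h^{\pi^*}-\bar\nu_h^\pi,\varepsilon_{kh}\rangle .$$
Insert this into (B.5), and apply (B.2) and (B.4):
$$V(\pi^*)-V(\pi)\le e\big(\bar U_k(\pi^*)-\bar U_k(\pi)\big)+4e^2\eta H^2+e^2H\langle\nu_k^{\pi^*}+2\nu_k^\pi,u_k\rangle .$$

**Summation.** On the failure event, the last inequality holds after adding $4H$. Put $\pi=\pi_{kp}$, take expectations, and use (3.1) and Lemma A.2:
$$\mathrm{BayesRegret}\le4e^2\eta HnT+3e^2H(4cSAL+5nH)+12H .$$
Substituting $c$ and $\eta$ proves the theorem. $\square$

## C Proofs of the Lower Bounds

### C.1 Proof of Proposition 3.3

*Proof.* The states are $0,\dots,d$ and an absorbing sink, and each episode starts at $0$. A code $z\in\{1,2\}^d$ is drawn uniformly. In state $i<d$, action $z_{i+1}$ leads to $i+1$ and the other action leads to the sink. State $d$ is absorbing and pays $1$ per period, and all other rewards are zero. A policy has value $d$ if it enters the whole code, and value $0$ otherwise.

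Let $j=\lceil\log_2(2nd)\rceil$ and $B=\lfloor d/j\rfloor$. For $k\le B$, let $E_k$ be the event that, for each $i\le k$, no agent reaches state $ij$ in episode $i$.

The event $E_{k-1}$ is determined by the first $(k-1)j$ symbols of $z$ and the algorithm's randomness. On this event, so are the policies of episode $k$. Each of them therefore matches the next $j$ symbols with probability $2^{-j}$. Hence $\mathbb P(E_{k-1}\setminus E_k)\le n2^{-j}\le1/(2d)$, and $\mathbb P(E_B)\ge1/2$. On $E_B$, every agent loses $d$ in each of the first $B$ episodes. $\square$

### C.2 Proof of Proposition 4.1

*Proof.* The states are $0$ and $1$, the reward equals the state, and the agent starts at $0$. From either state, action $a\in\{1,2\}$ leads to state $1$ with probability $\beta_a$. Here $\beta_1=1/2$, so $D\le2$. The prior sets $\beta_2=3/4$ with probability $0.1$ and $\beta_2=1/4$ otherwise.

The optimal gain is $\beta^*=\max_a\beta_a$, and the unique gain-optimal stationary policy always plays the maximizing action. The Bayesian regret equals
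$$\mathbb E\Big[\beta^*+\sum_{t<T}(\beta^*-\beta_{a_t})\Big],$$
in which every term is nonnegative.

While only action $1$ has been played, the posterior equals the prior, so each new sample selects action $1$ with probability $0.9$. Only two pairs are visited during this time. A pair that has ended $i$ epochs has count at least $2^{i-1}$, so at most $J=3+2\log_2T$ such epochs begin by time $T$.

Thus, with probability at least $0.1\cdot0.9^J$, we have $\beta_2=3/4$ and action $2$ is never played. The regret is at least $0.1\cdot0.9^J(T-1)/4$. This is $\Omega(T^{2/3})$, because $2\log_2 0.9>-1/3$. $\square$
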